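# The black-box complexity of the minmax regret minimum spanning tree problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study search heuristics for the minmax regret minimum spanning tree problem that know the graph, but learn about the interval costs only by evaluating the maximal regrets of spanning trees. Their neighborhoods, memory and randomization may be arbitrary. We show that on simple graphs with $n$ nodes, $n^{\Theta(\log n)}$ evaluations are necessary and sufficient to guarantee any fixed approximation ratio $\alpha>1$. For $2\le\alpha\le n^{1/20}$ the number is $n^{\Theta(\log n/\log\alpha)}$. The upper bounds count evaluations, not running time. Thus, with polynomially many evaluations, every such heuristic has worst case ratio $n^{\Omega(1)}$. Even if it is given the 2-approximate midpoint tree, it cannot guarantee a constant ratio below 2. The tabu search of Kasperski, Makuchowski and Zieliński also uses worst case alternatives, and we treat it separately. With fixed tabu tenures and uniform random trees, its ratio on multigraphs is unbounded, however long it runs.

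**Keywords** spanning tree · minmax regret · interval data · local search · black-box complexity

## 1 Preliminaries

Let $G=(V,E)$ be a connected graph with $n$ nodes and $m$ edges. Loops and parallel edges are allowed unless a graph is called simple. A *cotree* is the complement of a spanning tree. A *cut* is the set of all edges leaving some set of nodes.

The *rank* $r(X)$ of $X\subseteq E$ is the size of a largest forest in $X$, and its *nullity* is $\nu(X)=|X|-r(X)$. An edge is *spanned* by $X$ if $X$ connects its ends. The *dual rank* $r^*(X)=|X|-r(E)+r(E\setminus X)$ is nondecreasing in $X$. We write $X+e$ and $X-e$ for adding and removing an edge.

We will use two classical results.

**Proposition 1 (Brualdi [4])** *For any spanning trees $T$ and $R$ there is a bijection $\pi:R\setminus T\to T\setminus R$ such that $T-\pi(f)+f$ is a spanning tree for every $f\in R\setminus T$.*

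**Proposition 2 (Erdős and Sachs [8])** *For all $d,g\ge3$ there is a connected $d$-regular graph with at most $d^g$ nodes and no cycle of length less than $g$.*

We also need a form of the girth bound familiar from graph spanners [1].

**Lemma 1** *If a set $X$ of edges on at most $n$ nodes has no cycle of length at most $2\ell$, then $|X|\le n^{1/\ell}r(X)$.*

*Proof* Let $B_j$ be the ball of radius $j$ in $X$ around a nonisolated node. For some $j<\ell$ we have $|B_{j+1}|\le n^{1/\ell}|B_j|$. The edges incident with $B_j$ form a tree on $B_{j+1}$, since any further edge would close a cycle of length at most $2j+2$. Delete these $|B_{j+1}|-1$ edges. The rank drops by at least $|B_j|$ if $B_{j+1}\ne B_j$, and by the number of deleted edges otherwise. Induction completes the proof. □

## 2 The maximal regret and its layers

Each edge has an interval $[\underline c_e,\overline c_e]$, and a *scenario* picks one cost from each interval. The *maximal regret* $Z(T)$ of a spanning tree $T$ is the largest difference, over all scenarios, between the cost of $T$ and that of a minimum spanning tree. We write $OPT=\min_TZ(T)$ and call $T$ *$\alpha$-approximate* if $Z(T)\le\alpha\,OPT$.

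The largest difference occurs in the scenario $S_T$ with upper costs on $T$ and lower costs elsewhere [18]. A minimum spanning tree $T^*$ under $S_T$ is a *worst case alternative* for $T$. It attains the maximum in

$$Z(T)=\max_Y\{\overline c(T\setminus Y)-\underline c(Y\setminus T)\},\tag{1}$$

where $Y$ ranges over the spanning trees.

For real $t$ let $U_t=\{e:\overline c_e\le t\}$ and $E_t=\{e:\underline c_e\le t<\overline c_e\}$. The *layer* $G_t$ is the graph $(V,U_t\cup E_t)$ with $U_t$ contracted. Its rank and dual rank are denoted by $r_t$ and $r_t^*$. There are only finitely many different layers.

By the greedy algorithm, $T^*$ has $r(U_t)+r_t(E_t\setminus T)$ edges of cost at most $t$ under $S_T$. The tree $T$ has $|T\cap U_t|$ such edges. Hence

$$Z(T)=\int Z_t(T)\,dt,\qquad Z_t(T)=r(U_t)-|T\cap U_t|+r_t(E_t\setminus T).\tag{2}$$

Since $|T\cap U_t|\le r(U_t)$ and $|T\cap(U_t\cup E_t)|\le r(U_t)+r_t(E_t)$, we also get

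$$r_t(E_t\setminus T)\le Z_t(T),\qquad r_t^*(E_t\cap T)\le Z_t(T).\tag{3}$$

## 3 Previous results and the black-box model

Minimizing $Z$ is strongly NP-hard [2,3]. It has no polynomial time approximation scheme unless P = NP [14], and the inapproximability bound has recently been raised to about 1.0025 [13]. On the other hand, a minimum spanning tree for the interval midpoints is 2-approximate [12].

Large instances have been attacked by simulated annealing [17] and tabu search [11], with very good results in the experiments of [11]. In that paper, Kasperski, Makuchowski and Zieliński exhibited local minima of ratio close to 2. They conjectured that the corresponding graphs are hard for every local search based on single edge exchanges. They also asked for a class of instances that is hard for their tabu search.

A statement about every local search requires a model. We use the unrestricted black-box model of Droste, Jansen and Wegener [7]. A *black-box algorithm* is given $G$ but not the intervals. It adaptively chooses spanning trees $T$, receives the values $Z(T)$, and finally returns a tree. Randomization, memory and all other computation are free. The model contains iterative improvement, simulated annealing, tabu search and genetic algorithms over spanning trees, provided they use the costs only through $Z$.

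Let $q(n,\alpha)$ be the least number of evaluations with which a black-box algorithm returns an $\alpha$-approximate tree, with probability at least $1/2$, for every instance on a simple graph with at most $n$ nodes. Our main result is the following.

**Theorem 1** *For every fixed $\alpha>1$ we have $q(n,\alpha)=n^{\Theta(\log n)}$, with constants depending on $\alpha$. For large $n$ and $2\le\alpha\le n^{1/20}$ we have*

$$q(n,\alpha)=n^{\Theta(\log n/\log\alpha)}$$

*with absolute constants. The upper bounds are attained by a deterministic algorithm.*

The deterministic minimum spanning tree problem behaves very differently. Its black-box complexity is at most $2m+1$ in the model of [5], and simulated annealing is an approximation scheme for it [6]. Oracle lower bounds are known for spanning trees with general submodular costs [9]. We use the same general method of hiding a random set, but our hard functions must be maximal regrets. We know of no earlier black-box bounds for this criterion.

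Section 4 proves the lower bounds and Section 5 the upper bounds. The tabu search of [11] lies outside the model, because its restarts use worst case alternatives. Section 6 gives a hard class for it. Our instances differ from the graphs named in the conjecture of [11], and we make no claim about those graphs.

## 4 Instances that are hard for every black-box algorithm

### 4.1 The construction

Let $H$ be a connected loopless graph with $h$ edges and nullity $\mu$. Let $B$ be either empty or a cotree of $H$, and let $N\ge2$ and $0<\eta<1$. Replace each edge of $H$ by a path of $N$ edges. The resulting graph $G$ is simple.

On each path choose one *heavy* edge, uniformly and independently. It gets the interval $[0,1+\eta]$ if the path corresponds to an edge of $B$, and $[0,1]$ otherwise. All other edges get $[0,\eta]$.

A spanning tree $T$ of $G$ omits one edge from each path of some cotree of $H$, and nothing else. Let $A(T)$ be the set of edges of $H$ whose heavy edge is omitted. Then $A(T)$ is contained in a cotree, and every cotree equals $A(T)$ for some $T$.

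Only three layers contribute to (2):

- For $0\le t<\eta$ we have $Z_t(T)=\mu$, because $E\setminus T$ is acyclic.
- For $\eta\le t<1$ the set $U_t$ is a forest and $G_t=H$. So $Z_t(T)=|U_t\setminus T|+r_t(A(T))=\mu-\nu(A(T))$, with the nullity taken in $H$.
- For $1\le t<1+\eta$ the set $U_t$ connects $G$, so $Z_t(T)=|B\setminus A(T)|$.

Therefore

$$Z(T)=\mu-(1-\eta)\,\nu(A(T))+\eta\,|B\setminus A(T)|.\tag{4}$$

**Lemma 2** *Suppose that every cycle contained in a cotree of $H$ has at least $g$ edges outside $B$. Then a black-box algorithm making $q$ evaluations returns a tree with $Z(T)<\mu$ with probability at most $(q+1)(h/N)^g$. This holds even if it is told the heavy edges on the paths of $B$.*

*Proof* Fix the random choices of the algorithm and the heavy edges it is told. These edges determine $|B\setminus A(T)|$ for every $T$. Run the algorithm with the answers $\mu+\eta|B\setminus A(T)|$. This produces at most $q+1$ trees, including the output, and they do not depend on the other heavy edges.

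For a fixed $T$, the edges outside $B$ belong to $A(T)$ independently, each with probability at most $1/N$. So $A(T)$ contains a cycle with probability at most $\binom hgN^{-g}\le(h/N)^g$. If this happens for none of the trees, then by (4) the simulated run is the true run, and its output has $Z(T)\ge\mu$. □

The preprocessing of [18] does not help on these instances. Every edge lies in a minimum spanning tree under some scenario, and only the bridges do so under all scenarios. Its outcome is thus determined by $G$.

### 4.2 The lower bounds in Theorem 1

Let $n$ be large and $2\le\alpha\le n^{1/20}$. Put

$$d=2\lceil\alpha\rceil+2,\qquad g=\Big\lfloor\frac{\log n}{3\log d}\Big\rfloor-1,\qquad N=\lfloor n^{2/3}\rfloor.$$

Then $g\ge3$ and $g=\Omega(\log n/\log\alpha)$. Take $H$ from Proposition 2, and let $v$ be its number of nodes. Since $h\le d^{g+1}/2\le n^{1/3}/2$, the graph $G$ has at most $n$ nodes and $h/N\le n^{-1/3}$.

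Let $B=\emptyset$ and $\eta=1/\mu$. If $A(T)$ is a cotree, then $\nu(A(T))\ge\mu-(v-1)$, and (4) gives $Z(T)\le v$. Hence

$$\mu>v(d/2-1)\ge\alpha\,OPT.$$

Lemma 2 now yields $q(n,\alpha)+1\ge\frac12n^{g/3}$. For $\alpha<2$ we have $q(n,\alpha)\ge q(n,2)$. This proves both lower bounds in Theorem 1.

### 4.3 Starting from the midpoint tree

In practice a search may be started from a minimum spanning tree for the midpoint costs or for the upper costs. We now show that it may be unable to improve such a tree at all.

Fix $s\ge2$. Let $J$ be a $2s$-regular graph from Proposition 2, with $v$ nodes and no cycle shorter than $g$. Let $w_1,\dots,w_p,w_1$ be an Euler tour of $J$, where $p=vs$. The graph $H$ has nodes $1,\dots,p$ and the following edges:

- the *tour edges* $\{i,i+1\}$ for $i<p$;
- for each node of $J$, a path of $s-1$ *link edges* through its $s$ positions in the tour;
- for each tour edge, a *detour* of two edges joining its ends through a new node.

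Then $\mu=2p-v-1$. Let $B$ consist of all link edges and one edge of each detour. This set is an acyclic cotree.

No cotree contains both edges of a detour. So a cycle in a cotree consists of link edges and at least one tour edge. Its tour edges form a closed trail in $J$, and there are therefore at least $g$ of them. Thus Lemma 2 applies.

Let $T_0$ be the tree omitting exactly the heavy edges on the paths of $B$. These are the $\mu$ most expensive edges under both the midpoint and the upper costs. So $T_0$ is the unique minimum spanning tree in both scenarios. By (4), $Z(T_0)=\mu$.

The tour and link edges together form a cotree of nullity $p-v$. For $\eta=1/(2p)$, formula (4) then gives $OPT\le p$, and so $Z(T_0)\ge(2-2/s)OPT$. Finally, $h\le4s(2s)^g$, so we can take $g=\Omega(\log n)$ with $h\le n^{1/3}/2$ and $N=\lfloor n^{2/3}\rfloor$. We have proved the following.

**Theorem 2** *For every fixed $\varepsilon>0$ and all large $n$ there is a class of instances, on a simple graph with at most $n$ nodes, with these properties. In each instance the midpoint and upper costs have the same unique minimum spanning tree $T_0$, and $Z(T_0)\ge(2-\varepsilon)OPT$. A black-box algorithm that is given $T_0$, and returns a better tree with probability at least $1/2$ on each instance, needs $n^{\Omega(\log n)}$ evaluations.*

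## 5 An algorithm matching the lower bound

The instances above hide cycles of logarithmic length. We now show that, up to an arbitrarily small error, nothing larger can be hidden.

### 5.1 The algorithm

A *move* replaces a spanning tree $T$ by a spanning tree $T'=T-e+f$, where $e\in T$ and $f\notin T$. Its *increase* is $Z(T')-Z(T)$.

Fix an integer $k$. A *pattern* is a tuple $(e,f,P,Q)$, where $P,Q\subseteq E$, $|P|\le2k$ and $|Q|\le k$. The move above *matches* this pattern if $P\cap T=\emptyset$ and $Q\subseteq T$. There are at most $(m+1)^{3k+2}$ patterns.

The *value* of a pattern is the largest increase of a move matching it. The *defect* of a move is the smallest value of a pattern it matches, minus its own increase. A small defect means that a few edges suffice to certify a nearly correct upper bound on the increase.

The algorithm adapts the halving method of learning theory [10,15]. Let $x\in\mathbb R^{2m}$ be the unknown vector of interval endpoints. An ordering $\sigma$ of its coordinates determines the tree that the greedy algorithm selects under $S_T$. By (1), it therefore determines a linear form $\varphi_{\sigma,T}$ such that $Z(T)=\varphi_{\sigma,T}(x)$ whenever $\sigma$ sorts $x$.

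Let $\mathcal A_\sigma$ be the affine space of all $y$ satisfying $\varphi_{\sigma,T}(y)=Z(T)$ for every tree $T$ evaluated so far. The *weight* of $\sigma$ is $2^{\dim\mathcal A_\sigma}$, or 0 if this space is empty. We say that $\sigma$ *votes* for a number at $T$ if $\mathcal A_\sigma\neq\emptyset$ and $\varphi_{\sigma,T}$ equals this number throughout $\mathcal A_\sigma$.

```
MAJORITY SEARCH
Require: Graph G, integer k, an oracle for Z.
Ensure:  A spanning tree T0 of G.
1: repeat
2:   For each spanning tree T let z(T) be a number with the largest
     total weight of votes at T (0 if there are no votes)
3:   for all patterns matched by some move do
4:     Choose a matching move T -> T' maximizing z(T') - z(T)
5:     Evaluate Z(T) and Z(T')
6:   end for
7: until all evaluations of this round agree with z
8: return a tree T0 minimizing z
```
**Fig. 1** The black-box algorithm. The function $z$ is fixed during a round.

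**Lemma 3** *The algorithm makes $(m+1)^{O(k)}$ evaluations. If some sequence of moves from its output $T_0$ to an optimal tree has total defect $D$, then $Z(T_0)\le OPT+D$.*

*Proof* Suppose a round finds $Z(T)\ne z(T)$. The orderings that voted for $Z(T)$ carry at most half the weight of all voters at $T$. The other voters lose all their weight. Every nonvoter of positive weight loses at least one dimension. So the total weight is at least halved. It starts at $(2m)!\,4^m$ and never falls below 1, because some ordering sorts $x$. Hence there are $O(m\log m)$ rounds.

In the last round, take any move $T\to T'$ and any pattern it matches. The difference $z(T')-z(T)$ is at most that of the move chosen in line 4. The latter difference is a true increase, so it is at most the value of the pattern. Thus $z(T')-z(T)$ is at most the increase of $T\to T'$ plus its defect. Summing along a sequence from $T_0$ to an optimal tree $R$ gives

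$$0\le z(R)-z(T_0)\le OPT-Z(T_0)+D.\qquad\square$$

From now on $T_0$ is any tree and $R$ is an optimal tree. It remains to show that some sequence of moves from $T_0$ to $R$ has small total defect.

### 5.2 Bounding the defect layer by layer

Consider a move $T\to T-e+f$ in the layer $G_t$, and put $C=E_t\setminus T$. The edge $e$ *enters* $C$ if $e\in E_t$, and $f$ *leaves* $C$ if $f\in E_t$. Let $\Delta$ be the resulting change in the rank of $C$. Define three numbers in $\{0,1\}$:

- $a=1$ if $e$ enters and $C-f$ has no path of at most $k$ edges between its ends;
- $a'=1$ if $e$ enters and $C$ has no such path;
- $b=1$ if $f$ leaves and is the only edge of $C$ in some cut of at most $k$ edges.

The *error* of the move in this layer is $\mathrm{err}_t=\min\{a-b,\,a'\}-\Delta$.

**Lemma 4** *The defect of a move is at most $\int\mathrm{err}_t\,dt$.*

*Proof* Take a path from the lowest layer in which $e$ enters with $a=0$, and one from the lowest layer in which $e$ enters with $a'=0$. Let $P$ be their union. Take a cut from the highest layer in which $b=1$, and let $Q$ be this cut without $f$. Objects that do not exist are omitted. The move matches $(e,f,P,Q)$.

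Consider any move matching this pattern, starting from a tree $\tilde T$, and put $\tilde C=E_t\setminus\tilde T$. As $t$ grows, edges are only added to the layer or contracted. So if $e$ enters at level $t$ with $a=0$, the first path shows that $\tilde C-f$ spans $e$. If it enters with $a'=0$, the second path shows that $\tilde C$ spans $e$.

If $b=1$ at level $t$, then no edge of $U_t\cup(\tilde C-f)$ crosses the partition of $V$ defining the chosen cut. So $f$ is a bridge of $\tilde C$.

In every layer, therefore, the rank of $\tilde C$ changes by at most $\min\{a-b,a'\}$. The other terms of (2) change equally for the two moves. Integration gives the claim. □

### 5.3 Large ratios

Let $k\ge2$ be even. Go from $T_0$ to $R$ by moves that each remove an edge outside $R$ and add an edge of $R$. In a fixed layer, entering edges belong to $E_t\setminus R$ and stay in $C$. Leaving edges belong to $E_t\cap R$ and never return.

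Let $X$ be the set of edges entering with $a=1$, and $Y$ the set of edges leaving with $b=0$. We have $\Delta\ge-1$ when an edge leaves and $\Delta\ge0$ otherwise. So the total error is at most $|X|+|Y|$.

The set $X$ has no cycle of length at most $k$, since the last edge of such a cycle would enter with $a=0$. By Lemma 1 and (3), $|X|\le n^{2/k}Z_t(R)$.

Similarly, $Y$ contains no cut of one or two edges. Let $j=r_t(E_t)-r_t(E_t\setminus Y)$. Deleting $Y$ produces at least $j$ components that are not components of $G_t$, and at least three edges of $Y$ leave each of them. Hence $|Y|\ge3j/2$, which gives $|Y|\le3r_t^*(Y)\le3Z_t(R)$.

By Lemmas 3 and 4, the output of the algorithm satisfies

$$Z(T_0)\le(n^{2/k}+4)\,OPT.\tag{5}$$

### 5.4 Ratios close to 1

For small ratios we need a stronger statement, whose proof occupies this section.

**Lemma 5** *For every $0<\varepsilon<1$ there is $k=O_\varepsilon(\log n)$, depending only on $\varepsilon$ and $n$, such that some sequence of moves from $T_0$ to $R$ has total defect at most $4\varepsilon Z(T_0)$.*

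The main obstacle is a bridge in the middle of a long path of $C$. Its removal lowers the rank, but no small cut certifies this. We show that along a random sequence such a removal is usually repaired nearby, or else creates many bridges with a small side. The second event cannot happen often.

#### 5.4.1 A random sequence of moves

For each tree $T$ fix a bijection $\pi_T$ from Proposition 1. Start at $T_0$ and run in continuous time. When the current tree is $T$, each $f\in R\setminus T$ triggers the move to $T-\pi_T(f)+f$ at rate 1.

The process ends at $R$, and no edge is moved twice. Since $\pi_T$ is a bijection, every edge of $T\triangle R$ is moved at rate 1. Given the history up to the start of a time window of length $\delta$, we therefore have:

- **(P1)** A given edge is moved in the window with probability at most $\delta$. Two given edges are moved in two different moves of the window with probability at most $\delta^2$.
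- **(P2)** The edges of $R\setminus T$ are added during the window independently, each with probability $1-\exp(-\delta)$.

Fix a layer $G_t$. We first reduce its size. The edges of $O=E_t\setminus(T_0\cup R)$ are always in $C$, and those of $I=E_t\cap T_0\cap R$ never are. Contract a subset of $I$ that extends a maximal forest of $E_t\setminus I$ to a maximal forest of $E_t$. Then delete all of $O$ except a maximal forest. Call the result $G'$.

The contraction does not change which subsets of $E_t\setminus I$ are cycles, and the deletion does not change the components of $C$. Hence $\Delta$ is unchanged, and every path or cut used in $G'$ to determine $a,a',b$ is also valid in $G_t$. It thus suffices to bound the errors computed in $G'$.

By (3), the number $M$ of edges of $G'$ satisfies

$$M\le r_t(O)+r_t^*(I)+|E_t\cap(T_0\triangle R)|\le2Z_t(R)+|E_t\cap(T_0\triangle R)|.$$

The integral of the last term is the total width of the intervals of $T_0\triangle R$. By (1), it is at most $Z(T_0)+Z(R)$. Therefore

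$$\int M\,dt\le4Z(T_0).\tag{6}$$

We will show that the expected total error in $G'$ is at most $\varepsilon M$. Together with Lemma 4 and (6), this proves Lemma 5.

#### 5.4.2 Pendant and inner edges

The *volume* of a node set is the sum of its degrees in $G'$. The *sides* of a bridge $u$ of $C$ are the node sets of the two components of $C-u$ containing its ends. Let $\lambda_C(u)$ be the smaller of their volumes, and let $\lambda_C(u)=\infty$ if $u$ is not a bridge of $C$.

Fix integers $1\le L\le K$. An edge $u$ is *pendant* in $C$ if $\lambda_C(u)\le K$.

A nonpendant edge $f=\{x_1,x_2\}\in C$ is *inner* if there are disjoint node sets $V_1\ni x_1$ and $V_2\ni x_2$ such that, for $i=1,2$:

- $V_i$ has volume at most $K$ and induces a connected subgraph of $C$;
- at least $L$ nonpendant edges of $C$ are bridges of $C-f$ having, in $C-f$, a side $W$ with $x_i\in W\subseteq V_i$.

**Lemma 6** *For any $B\subseteq C$, at most $6K|B|+12LM/K$ bridges of $C\setminus B$ are neither pendant nor inner in $C$.*

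*Proof* Call a bridge of $C\setminus B$ *long* if both its sides in $C\setminus B$ have volume greater than $K$. Long bridges are not pendant in $C$.

Any other bridge has a side of volume at most $K$. It is pendant in $C$ unless this side contains an end of an edge of $B$. A given node lies in such a side for at most $K$ bridges. Indeed, if its component has volume at most $2K$, the component has at most $K$ edges. Otherwise no two of these sides cover the component, so they are nested, and all their bridges are incident with the largest one. This accounts for at most $2K|B|$ exceptions.

Now contract all edges of $C\setminus B$ except the long bridges. The result is a forest in which every leaf has volume greater than $K$. It has at most $2M/K$ leaves, so its edges split into at most $4M/K$ paths whose interior nodes have degree 2.

Split these paths further at the interior nodes containing an end of an edge of $B$. This adds at most $2|B|$ paths. Discard the first and last $L$ edges of each path, at most $8LM/K+4L|B|$ edges in all.

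For a remaining edge $f$, let $V_1$ and $V_2$ be the unions of the $L$ nearest nodes of its path in the two directions. These are all interior nodes, and each is used for at most $2L$ edges. Hence $V_1\cup V_2$ has volume greater than $K$ for at most $4LM/K$ edges $f$.

Every other remaining $f$ is inner. To see this, take $j\le L$ and the union of the first $j$ nodes in one direction. It is connected in $C$, and the only edges of $C$ leaving it are $f$ and the $j$th long bridge beyond $f$. Adding up the exceptions and using $L\le K$ gives the bound. □

#### 5.4.3 The error in one window

Assume $k\ge2\ell K$. Consider a window of length $\delta\le1$. In this subsection $C$ denotes the set at its start and $C^+$ the set at its end. Let $B$ be the set of edges leaving during the window. The words pendant and inner refer to $C$ unless stated otherwise.

At the start of the window, assign a *zone* to each pendant or inner edge. It is a side of smallest volume in the first case and $V_1\cup V_2$ in the second. Every zone has volume at most $2K$.

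A move is *isolated* if its leaving edge is pendant or inner, and no other move of the window moves an edge incident with its zone. An isolated move with an inner leaving edge is *mended* if it has an entering edge that joins $V_1$ to $V_2$. Otherwise it is *torn*. Define:

- $N_0$, the number of isolated moves with a pendant leaving edge;
- $N_1$, the number of edges of $B$ that are neither pendant nor inner and are not spanned by $C\setminus B$;
- $N_2$, the number of pendant or inner edges of $B$ whose move is not isolated;
- $N_3$, the number of torn moves.

**Lemma 7** *The total error in the window is at most $N_1+N_2+N_3+(n^{1/\ell}-1)M$.*

*Proof* At most $K$ edges have both ends in a given zone. So a mended move has $a'=0$. Moreover, from that move until the end of the window, a path of at most $K$ edges inside the zone replaces its leaving edge.

Let $D$ be $C$ without the leaving edges of the moves that are not mended. Let $e_1,e_2,\dots$ be the entering edges of these moves, in order. Let $X$ consist of those $e_i$ whose ends are not joined by a path of at most $2\ell$ edges in $D\cup\{e_1,\dots,e_{i-1}\}$.

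Suppose $e_i\notin X$, and take such a path. Replace each of its edges that has already left by the path in its zone. This gives a connection of length at most $2\ell K$ at the time of the move. It avoids the leaving edge of this move, which lies neither in $D$ nor in the zone of a mended move. So $a=0$ for this move.

The moves counted by $N_0$ are not mended and have $b=1$. Summing over the window, we get

$$\sum\min\{a-b,a'\}\le|X|-N_0.\tag{7}$$

A maximal forest of $D$ together with $X$ has no cycle of length at most $2\ell$, and all its edges are spanned by $C^+$. Lemma 1, with ranks taken in $G'$, gives

$$r(D)+|X|\le r(C^+)+(n^{1/\ell}-1)M.\tag{8}$$

Finally, $D\supseteq C\setminus B$. So $r(C)-r(D)$ is at most the number of edges of $C\setminus D$ not spanned by $C\setminus B$. Hence

$$r(C)-r(D)\le N_0+N_1+N_2+N_3.\tag{9}$$

The changes $\Delta$ sum to $r(C^+)-r(C)$, so adding (7)–(9) proves the lemma. □

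We next bound the expectations of $N_1,N_2,N_3$, given the history before the window.

For $N_1$, consider an edge $f$ that is still due to leave. By (P2), the event that $C\setminus(B+f)$ does not span $f$ is independent of the event $f\in B$. When $f\notin B$, the first event says that $f$ is a bridge of $C\setminus B$. Also $\Pr[f\in B]/\Pr[f\notin B]=\exp(\delta)-1\le2\delta$. Lemma 6 and $\mathbb E|B|\le\delta M$ now give

$$\mathbb EN_1\le2\delta\,(6K\delta+12L/K)\,M.\tag{10}$$

A zone is incident with at most $2K$ edges, so (P1) gives

$$\mathbb EN_2\le2K\delta^2M.\tag{11}$$

For $N_3$, let $\Phi(C)$ be the number of pendant edges of $C$. In a torn move with leaving edge $f$, at least one of $V_1,V_2$ is not incident with an entering edge. The sets $C^+$ and $C-f$ agree on all edges incident with this $V_i$. So the move makes $L$ nonpendant edges of $C$ pendant in $C^+$.

An edge $u$ arises in this way from at most two torn moves. Otherwise two of them, with leaving edges $f$ and $f'$, would give sides $W$ and $W'$ containing the same end of $u$. By isolation, $f'$ is not incident with $W$, so $W$ is connected in $C-f'-u$ and $W\subseteq W'$. But $f$ is incident with $W$, which contradicts the isolation of the move of $f'$.

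A pendant edge $u$ stays pendant unless an edge incident with its zone is moved. By (P1), this has probability at most $\delta\lambda_C(u)$. Consequently,

$$\frac L2\,\mathbb EN_3\le\mathbb E\Phi(C^+)-\Phi(C)+\delta\sum_{u\text{ pendant}}\lambda_C(u).\tag{12}$$

#### 5.4.4 The choice of parameters

Put

$$\tau=\lceil\ln(2/\varepsilon)\rceil,\qquad\rho=\lceil90\tau/\varepsilon\rceil,\qquad\delta=\rho^{-2\rho^2-1}.$$

Let $\ell$ be the least positive integer with $n^{1/\ell}\le1+\delta/\rho$, and let $k=2\ell\rho^{2\rho^2}$. Then $k=O_\varepsilon(\log n)$. Divide the time interval $[0,\tau]$ into $\tau/\delta$ windows.

The $\rho^2$ intervals $(K/\rho^2,K]$ with $K\in\{\rho^2,\rho^4,\dots,\rho^{2\rho^2}\}$ are disjoint. So for one such $K$, the expected number of edges with $\lambda_C(u)\in(K/\rho^2,K]$, averaged over the starts of the windows, is at most $M/\rho^2$. Fix this $K$ and put $L=K/\rho$. The choice may depend on the layer, but neither $k$ nor the random process depends on it. We have $K\delta\le1/\rho$ and $L\ge\rho$.

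Averaged over the windows, the sum in (12) has expectation at most $2KM/\rho^2$. The terms with $\Phi$ telescope, and $0\le\Phi\le M$. So the expected total of $N_3$ is at most

$$\frac2L\Big(M+\frac{2\tau KM}{\rho^2}\Big)\le\frac{6\tau M}{\rho}.$$

By (10) and (11), the expected totals of $N_1$ and $N_2$ are at most $36\tau M/\rho$ and $2\tau M/\rho$. The last term in Lemma 7 contributes at most $\tau M/\rho$. Hence the expected error up to time $\tau$ is at most $45\tau M/\rho\le\varepsilon M/2$.

The error of any move is at most the number of edges of $G'$ it moves. The expected number of edges moved after time $\tau$ is at most $\exp(-\tau)M\le\varepsilon M/2$. This completes the proof of Lemma 5. □

### 5.5 The upper bounds in Theorem 1

For $\varepsilon<1/4$, Lemmas 3 and 5 give $Z(T_0)\le OPT/(1-4\varepsilon)$ with $k=O_\varepsilon(\log n)$. A simple graph has $m<n^2$, so the algorithm makes $n^{O_\varepsilon(\log n)}$ evaluations. This covers every fixed $\alpha>1$. With $\varepsilon=1/8$ it also covers the range $2\le\alpha\le8$.

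For $\alpha\ge8$ take $k=2\lceil\log n/\log(\alpha/2)\rceil$. By (5), the ratio is at most $\alpha/2+4\le\alpha$. Theorem 1 is proved.

The logarithm in Lemma 5 comes only from Lemma 1. If $G$ is planar, so is every $G'$, and Euler's formula replaces $n^{1/\ell}$ by $(2\ell+1)/(2\ell-1)$. Then $k$ depends only on $\varepsilon$, and we obtain:

**Corollary 1** *On planar graphs, polynomially many evaluations suffice for every fixed ratio $\alpha>1$.*

## 6 Worst case alternatives and the tabu search

### 6.1 The information in worst case alternatives

Suppose that each evaluation also reveals a worst case alternative $T^*$. We can then imitate the constraint generation of [16].

Each expression in braces in (1) is a linear form in the $2m$ endpoints. Let $\Lambda$ be the span of the forms belonging to the pairs $(T,T^*)$ seen so far. The true value of every form in $\Lambda$ is known.

Let $z(T)$ be the maximum in (1) restricted to forms in $\Lambda$. The choice $Y=T$ always qualifies, and $z(T)\le Z(T)$. Evaluate a tree $T$ minimizing $z$. If the form of $(T,T^*)$ lies in $\Lambda$, then $Z(T)=z(T)\le OPT$. Otherwise the dimension of $\Lambda$ grows. We conclude:

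**Proposition 3** *If each evaluation also returns a worst case alternative, then $2m+1$ evaluations suffice to find an optimal tree.*

So no analogue of Theorem 1 holds for all algorithms that see worst case alternatives. A hard class for the tabu search must exploit the way it uses them.

### 6.2 A hard class for the tabu search

The algorithm of [11] starts from a random spanning tree. In each iteration it makes a best admissible move. Returning the removed edge and removing the added edge are then forbidden for given numbers of iterations, called the *tenures*. A forbidden move is still admissible if it improves the best tree found.

A set $E^*$ collects worst case alternatives: one for the initial tree of the current run and one for each new best tree. After a given number of iterations without a new best tree, the algorithm starts a new run from a random spanning tree of $(V,E^*)$. The tabu list and $E^*$ are then reset. The distribution of the random trees is not specified in [11], and we take it to be uniform.

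Let $p\ge5$, $N=p^2$ and $\eta=1/(2p)$. A *gadget* consists of two nodes joined by $p$ routes. Route $i$ leaves the first node by a *key edge* $e_i$ and continues through $N$ bundles in series. Each bundle has $\beta$ parallel edges with the interval $[0,0]$. The edge $e_1$ has the interval $[-2,1]$, and the other key edges have $[-2\eta,1+\eta]$. Adding 2 to all costs would make them nonnegative without changing any regret.

The *state* of a spanning tree of the gadget is the set $A$ of indices of its missing key edges. Put $A^\circ=\{2,\dots,p\}$. By the greedy algorithm, every worst case alternative has the complementary state if $A\ne\emptyset$, and the state $A^\circ$ if $A=\emptyset$. The maximal regret depends only on the state:

$$Z(A)=\sum_{i\notin A}\overline c_{e_i}+\sum_{i\in A}|\underline c_{e_i}|\quad(A\ne\emptyset),\qquad Z(\emptyset)=(p-1)(1+\eta).$$

Thus $A^\circ$ is the unique best state and $Z(A^\circ)<2$. For $i\ge2$, the values $Z(\{1\})$, $Z(\{i\})$ and $Z(\{1,i\})$ exceed $Z(\emptyset)$ by $2$, $\eta$ and $1+\eta$, respectively. So every move out of the state $\emptyset$ is worsening, and every best move from the state $\{1\}$ leads to $\emptyset$.

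Let $w$ bound both tenures. The instance has three parts, joined at cut nodes: a gadget with $\beta=1$, a gadget with $\beta=N^2$, and a chain of $w+2$ pairs of parallel $[0,0]$ edges. Regrets add over the parts, so $OPT<4$. The preprocessing of [11] excludes no move, since every edge lies in a minimum spanning tree under some scenario and some intervals are degenerate.

The chain always offers an admissible move of increase 0. Hence no worsening move is ever made, and the states $\emptyset$ and $A^\circ$ persist until the next restart.

*The first run.* In a uniform spanning tree of a gadget, one route is complete. Each other route misses its key edge with probability $\beta/(\beta+N)$. So with probability at least $1-2/p$, the first gadget starts in the state $\emptyset$ and the second in a state of size $p-1$. If the latter state is not $A^\circ$, the first move takes it there. No further improvement occurs, and the best value found is

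$$Z_0=Z(\emptyset)+Z(A^\circ)>p-1.$$

*The first restart.* The set $E^*$ is a union of at most two trees. In the first gadget its only key edge is $e_1$, so this gadget restarts in the state $A^\circ$.

In the second gadget $E^*$ contains $e_2,\dots,e_p$ and at most two edges of each bundle. Take a spanning tree of $(V,E^*)$ missing such an $e_i$. Exchanging $e_i$ for a bundle edge on route $i$ gives $N$ different trees, and each resulting tree arises at most twice. So $e_i$ is missing from the random tree with probability at most $2/N$. With probability at least $1-2/p$, the second gadget therefore restarts in the state $\emptyset$ or $\{1\}$.

*All later runs.* Suppose a run starts with one gadget in the state $A^\circ$ and the other in $\emptyset$ or $\{1\}$. The only possible change of state is from $\{1\}$ to $\emptyset$, in the first iteration. So no value below $Z_0$ is found, and $E^*$ consists of a single worst case alternative. This tree has the states $\{1\}$ and $A^\circ$, respectively. The next run thus starts in the same situation with the gadgets interchanged, and induction applies.

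This answers the question of [11].

**Theorem 3** *For all $p\ge5$ and $w\ge0$ there is an instance, on a multigraph with $O(p^3+w)$ nodes, with the following property. Run the tabu search of [11] with uniform random trees, tenures at most $w$, any restart threshold and any tie-breaking. Then, with probability at least $1-4/p$, every tree it ever finds satisfies $Z(T)>\frac{p-1}{4}OPT$.*

## 7 Conclusions

We have determined, up to a constant factor in the exponent, how many regret evaluations are needed to approximate a minmax regret spanning tree within any fixed ratio greater than 1. The number is quasi-polynomial, even for ratios that the midpoint algorithm attains with a single minimum spanning tree computation. No choice of neighborhood or memory removes this obstacle. A polynomial time heuristic with a constant guarantee must use more information than the regret values. To guarantee a constant below 2, it must use more than these values and the midpoint tree.

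Worst case alternatives carry enough information to find an optimal tree, but the restart rule of [11] does not turn this information into a guarantee. It would be interesting to find a simple rule that does. We also leave open the true dependence of the exponent on $\alpha$ as $\alpha$ approaches 1, where our upper bound grows very quickly.
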